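\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Why does return-conditioned supervised learning reach its target in nearly deterministic environments?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Return-conditioned supervised learning (RCSL) acts by imitating the trajectories in a dataset that earned a chosen return. Its basic guarantee, due to Brandfonbrener, Bietti, Buckman, Laroche and Bruna, is that the expected return falls short of the target by at most $\epsilon(1/\alpha_f+2)H^2$. Here $\epsilon$ measures the randomness of the dynamics, $\alpha_f$ is the coverage of the target, and $H$ is the horizon. In this paper, we prove this guarantee with two telescoping sums of a single bounded function. The proof involves no likelihood ratios and no probabilities of action sequences, and it does not need a Markov behavior policy. It replaces the constant $2$ by $1$ and also bounds the probability of missing the target. Finally, we give a family of examples on which the bound is tight in $\epsilon$, $\alpha_f$ and $H$ simultaneously.
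\end{abstract}

\section{Introduction}

Supervised learning is easier to run than reinforcement learning (RL), and much effort has gone into reducing the second to the first. One popular reduction is return-conditioned supervised learning (RCSL) \cite{schmidhuber,kumar,chen,emmons}. The learner predicts each logged action from the state and the return that followed. At test time, the user supplies the return that they would like to receive.

Brandfonbrener et al.\ \cite{bbblb} showed that, with infinite data, this request is approximately honored if the dynamics are nearly deterministic and the data covers the requested return. Their theorem has become a standard tool in the analysis of RCSL. Its proof writes the probability of each action sequence as a product of likelihood ratios and tracks how far the ratios are from canceling. We ask three questions about it:
\begin{itemize}
    \item Can the theorem be proved without this calculation?
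    \item Which properties of the data and the environment does it use?
    \item Are the factors $\epsilon/\alpha_f$ and $H^2$ needed at the same time?
\end{itemize}

We find that it is enough to follow one quantity: the probability that the RCSL policy would miss its target if the environment had no noise. Following it through the data shows that it averages at most $\epsilon H/\alpha_f$ over initial states. Following it at test time shows that the noise adds at most $\epsilon H$. Each step is a one-line inequality summed over time. An example with a single decision then shows that the resulting bound has the right order in all three parameters.

\section{Preliminaries}

\subsection{Setup}\label{sec:setup}

We work in the setting of \cite{bbblb}. A behavior policy $\beta$ interacts with an MDP of horizon $H$ and produces states $s_t$, actions $a_t$ and rewards $r_t\in[0,1]$. A state records its timestep and may record features of the history. We write $P_\pi$ and $\E_\pi$ for probabilities and expectations under a policy $\pi$. The law of $s_1$ is arbitrary and is the same for all policies. The return-to-go is $g_t=r_t+\dots+r_H$, with $g_{H+1}=0$, and $J(\pi)=\E_\pi[g_1]$. States and actions may be discrete or continuous, and all functions are assumed measurable.

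A conditioning function $f$ assigns a target return-to-go $f(s)$ to each state. For bookkeeping, we end each episode in a terminal state $s_{H+1}$ that records only the unmet part of the target,
\begin{align}
    f(s_{H+1}) := f(s_H)-r_H .
\end{align}
This state is a function of $s_H$ and $r_H$, so the convention adds no randomness and no assumption.

\subsection{The RCSL policy}

With infinite data, RCSL returns the policy
\begin{align}
    \pi_f(a|s) = P_\beta\big(a_t=a \,\big|\, s_t=s,\ g_t=f(s)\big),
\end{align}
which is denoted $\pi_f^{\mathrm{RCSL}}$ in \cite{bbblb}. Wherever the data leaves this conditional distribution undetermined, $\pi_f$ may be chosen arbitrarily. Let $X_t=\1[g_t=f(s_t)]$. By the definition of a conditional distribution, every bounded function $\varphi$ satisfies
\begin{align}\label{eq:def}
    \E_\beta\big[X_t\,\varphi(s_t,a_t)\big] = \E_\beta\big[X_t\,\E_{a\sim\pi_f(\cdot|s_t)}[\varphi(s_t,a)]\big].
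\end{align}
This is the only link between $\pi_f$ and $\beta$ that we will use.

\subsection{Related work}

The theorem we reprove is Theorem 1 of \cite{bbblb}. We keep two ideas from its original proof: comparing with the noiseless dynamics, and charging $H$ for each miss. Later analyses of RCSL quote the theorem \cite{hu,yangzhang} or adapt its proof, as Bai et al.\ \cite{bai} do for joint targets on return and cost. Wachi et al.\ \cite{wachi} prove a variant for continuous rewards under boundedness and continuity assumptions on the return density, and \v{S}trupl et al.\ \cite{strupl} study iterated conditioning near deterministic dynamics. We do not address those two settings.

The noiseless case of our argument is known. Russo \cite{russo} observes that successful trajectories and the success-conditioned policy have the same conditional action distributions, and hence the same state occupancies when the dynamics are deterministic. Yang et al.\ \cite{doc} prove exact alignment when the conditioning variable carries no information about the randomness of the environment. It is also well known that conditioning on success otherwise selects for lucky transitions \cite{levine,paster}. Our proof can be read as a quantitative form of Russo's observation.

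The technique of telescoping the value function of one process along the trajectories of another is the usual way to prove the simulation lemma \cite{kearns} and the performance difference lemma \cite{kakade}. The second half of our proof is a simulation lemma, which we prove directly. What we add is the first half, where the same telescoping is applied to the data, weighted by $X_t$.

\section{Why does RCSL reach its target?}

We first state the guarantee, under the assumptions of \cite{bbblb}. We then explain the idea of the proof and show that the bound is tight.

\begin{theorem}[Alignment with the target]\label{thm:main}
Suppose that the MDP, the behavior $\beta$ and the conditioning function $f$ satisfy:
\begin{enumerate}
    \item Return coverage: every initial state has $P_\beta(g_1=f(s_1)\,|\,s_1)\ge\alpha_f>0$.
    \item Near determinism: there are functions $r$ and $T$ such that, from any $(s,a)$, the reward and next state differ from $(r(s,a),T(s,a))$ with probability at most $\epsilon$.
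    \item Consistency: $f(s_t)=r_t+f(s_{t+1})$ at each step.
\end{enumerate}
Then $P_{\pi_f}(g_1\ne f(s_1))\le \epsilon\,(1/\alpha_f+1)H$, and
\begin{align}\label{eq:main}
    \big|\E_{s_1}[f(s_1)]-J(\pi_f)\big| \le \epsilon\left(\frac{1}{\alpha_f}+1\right)H^2 .
\end{align}
On some problems, $\E_{s_1}[f(s_1)]-J(\pi_f)$ is within a constant factor of this bound.
\end{theorem}

The proof is in Appendix \ref{app:main}. Say that step $t$ \emph{slips} if $(r_t,s_{t+1})\ne(r(s_t,a_t),T(s_t,a_t))$, and let $w(s)$ be the probability that $\pi_f$ would miss its target from $s$ in an environment that never slips. Consider the product $X_t\,w(s_t)$ in the data, which measures how often the data succeeds where the noiseless policy would fail. By coverage, its mean starts at $\alpha_f\,\E[w(s_1)]$ or more. It ends at zero, because a terminal state cannot be both a success and a failure. By \eqref{eq:def}, the choice of action does not move the mean. Only slips do, and they move it by at most $\epsilon$ per step.

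As in \cite{bbblb}, alignment gives a regret bound when the target is well chosen (the proof is in Appendix \ref{app:cor}).

\begin{corollary}\label{cor:regret}
Suppose in addition that $f(s_1)$ is the largest return attainable from $s_1$ under the noiseless dynamics $(r,T)$. Then
\begin{align}
    J(\pi^*)-J(\pi_f)\le\epsilon\left(\frac{1}{\alpha_f}+2\right)H^2 ,
\end{align}
where $\pi^*$ is an optimal policy. In particular, $\pi_f$ is optimal when $\epsilon=0$.
\end{corollary}

\paragraph{Tightness.} The last claim of Theorem \ref{thm:main} follows from a one-step example of \cite{bbblb}. Take a single action with a Bernoulli$(\epsilon)$ reward, where $0<\epsilon\le1/2$, and let $f(s_1)=1$. Then $\alpha_f=\epsilon$, the gap is $1-\epsilon$, and the bound is $1+\epsilon$.

That example has $H=1$ and $\epsilon/\alpha_f=1$. The next result, which Theorem \ref{thm:main} does not depend on, lets all three parameters vary.

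\begin{proposition}[Tightness at every horizon]\label{prop:tight}
Let $H\ge1$ and $0<\epsilon H\le\alpha\le1/2$. There is a problem satisfying the assumptions of Theorem \ref{thm:main} with $\alpha_f=\alpha$ on which
\begin{align}
    \E_{s_1}[f(s_1)]-J(\pi_f) = J(\pi^*)-J(\pi_f) \ge \frac{\epsilon H^2}{16\,\alpha}.
\end{align}
\end{proposition}

The proof is in Appendix \ref{app:tight}. In the example, a bad action has about $H/2$ chances to be rescued by a slip, so it appears in a fraction of order $\epsilon H/\alpha$ of the successful trajectories. RCSL copies it that often and usually loses about $H/2$ when it does. If $\epsilon H>\alpha$, the same example with noise level $\alpha/H$ has gap at least $H/16$. So for $\alpha_f\le1/2$, the worst-case gap is of order $\min\{H,\ \epsilon H^2/\alpha_f\}$.

\section{Comparing with the original proof}

\paragraph{Likelihood ratios.} The proof in \cite{bbblb} uses Bayes' rule to write $\pi_f$ as $\beta$ times a ratio of return probabilities. It then perturbs each numerator so that it cancels the next denominator, and carries the errors through an induction. We never expand $\pi_f$, so there is nothing to cancel. Every random variable in our two telescoping sums lies in $[0,1]$, and the only division is by $\alpha_f$, once.

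\paragraph{Action sequences.} The original induction bounds the probability of each action sequence up to an additive error, and the bound is then integrated over all sequences. For the total error not to grow with the number of sequences, the errors must keep probability weights that the written proof leaves out. Our inequalities hold between expectations, so this step does not arise.

\paragraph{Assumptions.} The cancellation relies on the Markov property of $s_t$ under $\beta$. Equation \eqref{eq:def} does not, so our proof also covers history-dependent behavior and data pooled from several policies. We use near determinism only to say that each step slips with probability at most $\epsilon$. We use consistency only at steps that do not slip, so the weaker form $f(s)=r(s,a)+f(T(s,a))$ adopted in \cite{bai} is enough.

\section{Discussion}

The RCSL policy and the successful part of the data choose actions by the same rule, so only slips can separate them. The two terms of \eqref{eq:main} count the slips on each side. Slips at test time contribute $\epsilon H^2$. Slips in the data contribute $\epsilon H^2/\alpha_f$, because selecting for success can make them up to $1/\alpha_f$ times more frequent. Proposition \ref{prop:tight} shows that this amplification does occur at every horizon. Our results concern the infinite-data policy, and the statistical cost of learning it \cite[Section 4]{bbblb} is a separate matter.

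\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Define $w(s)\in[0,1]$ backward in time by
\begin{align*}
    w(s)=\1[f(s)\ne0]\ \text{ at terminal states},\qquad
    w(s)=\E_{a\sim\pi_f(\cdot|s)}\big[w(T(s,a))\big]\ \text{ otherwise}.
\end{align*}

\emph{In the data.} Recall that $X_t=\1[g_t=f(s_t)]$. Unless step $t$ slips, which has probability at most $\epsilon$, we have $s_{t+1}=T(s_t,a_t)$, and also $X_{t+1}=X_t$ because the return-to-go and the target both drop by $r_t$. Using \eqref{eq:def} for the equality, we get
\begin{align*}
    \E_\beta\big[X_t\,w(s_t)\big]
    =\E_\beta\big[X_t\,w(T(s_t,a_t))\big]
    \le\E_\beta\big[X_{t+1}\,w(s_{t+1})\big]+\epsilon .
\end{align*}
Since $X_{H+1}=\1[f(s_{H+1})=0]$, the product $X_{H+1}\,w(s_{H+1})$ is zero. Coverage and a sum over $t=1,\dots,H$ therefore give
\begin{align}\label{eq:data}
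    \alpha_f\,\E_{s_1}[w(s_1)]\le\E_\beta\big[X_1\,w(s_1)\big]\le\epsilon H .
\end{align}

\emph{At test time.} Let $Y_t$ indicate that no step before $t$ slips. It is determined before $a_t\sim\pi_f(\cdot|s_t)$ is drawn, and $Y_{t+1}=Y_t$ unless step $t$ slips. So in the same way,
\begin{align*}
    \E_{\pi_f}\big[Y_t\,(1-w(s_t))\big]
    =\E_{\pi_f}\big[Y_t\,(1-w(T(s_t,a_t)))\big]
    \le\E_{\pi_f}\big[Y_{t+1}\,(1-w(s_{t+1}))\big]+\epsilon .
\end{align*}
If $Y_{H+1}\,(1-w(s_{H+1}))$ is nonzero, then consistency gives $f(s_1)-g_1=f(s_{H+1})=0$. Since $Y_1=1$, a sum over $t$ gives
\begin{align}\label{eq:test}
    1-\E_{s_1}[w(s_1)]\le P_{\pi_f}(g_1=f(s_1))+\epsilon H .
\end{align}

Together, \eqref{eq:data} and \eqref{eq:test} show that $P_{\pi_f}(g_1\ne f(s_1))\le\epsilon H/\alpha_f+\epsilon H$. Returns lie in $[0,H]$, and by coverage so does $f(s_1)$. Hence $|f(s_1)-g_1|\le H\cdot\1[g_1\ne f(s_1)]$, and taking expectations proves \eqref{eq:main}. The one-step example in the main text proves the last claim.
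\end{proof}

\subsection{Proof of Corollary \ref{cor:regret}}\label{app:cor}

\begin{proof}
A trajectory with no slip has $g_1\le f(s_1)$, and every trajectory has $g_1\le f(s_1)+H$. Under $\pi^*$, the probability that some step slips is at most $\epsilon H$. Thus $J(\pi^*)\le\E_{s_1}[f(s_1)]+\epsilon H^2$, and we conclude by \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\begin{proof}
Let $m=\lceil H/2\rceil$ and $K=H-m+1\ge H/2$. The state consists of the timestep and a flag, which starts down and stays up once raised. At step $1$ the agent chooses between the actions \emph{raise} and \emph{wait}, and afterwards it can only wait. Raising puts the flag up with certainty. Waiting at a step $t\le m$ puts it up with probability $\epsilon$, and after step $m$ the flag never changes. The reward $r_t$ is $1$ if $t\ge m$ and the flag is up at the end of step $t$, and is $0$ otherwise.

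The return is therefore $K$ if the flag ever goes up and $0$ if it does not, so $J(\pi^*)=K$. Near determinism holds, with noiseless dynamics in which waiting leaves the flag unchanged. Let $f$ be $K$ minus the reward collected so far. This is a function of the state and is consistent.

An agent that waits at step $1$ earns $K$ with probability $q=1-(1-\epsilon)^m$, and
\begin{align*}
    q\le m\epsilon\le\alpha\le\tfrac12,
    \qquad
    q\ge m\epsilon(1-\epsilon)^{m-1}\ge m\epsilon(1-q)\ge\frac{\epsilon H}{4}.
\end{align*}
Let $\beta$ wait at step $1$ with probability $b=(1-\alpha)/(1-q)\le1$. It misses the target with probability $b(1-q)=1-\alpha$, so its coverage is exactly $\alpha$. The policy $\pi_f$ waits at step $1$ with probability $bq/\alpha$, and hence
\begin{align*}
    K-J(\pi_f)=K\cdot\frac{bq}{\alpha}\cdot(1-q)=\frac{Kq(1-\alpha)}{\alpha}
    \ge\frac H2\cdot\frac{\epsilon H}{4}\cdot\frac{1}{2\alpha}=\frac{\epsilon H^2}{16\,\alpha}.
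\end{align*}
Since $f(s_1)=J(\pi^*)=K$, this is the claim.
\end{proof}

\end{document}
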